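# Data Heterogeneity as Noncommutativity: Round Complexity of Federated Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all workers have quadratic objectives with the same Hessian, one aggregation solves the federated problem. The usual way to move beyond this case is to charge for the distance between the Hessians. We show that one can charge for their failure to commute instead. We introduce the order heterogeneity $\chi$, which measures how much local training depends on the order in which two workers are visited. For $n$ quadratic objectives that are $\mu$-strongly convex with condition number $\kappa$, we prove that $\min\{\sqrt{\kappa},\sqrt{n+\chi/\mu}\}$ rounds suffice, up to logarithmic factors. The workers run only ordinary local gradient descent. We prove a lower bound for span methods that matches up to logarithmic factors, on instances whose dimension is exponential in $n$. For exactly commuting Hessians with an unknown eigenbasis in dimension $d$, random sampling of workers does much better. With local eigendecompositions, it reaches accuracy $\epsilon$ with high probability using a number of rounds and of vectors per worker that is polylogarithmic in $n$, $d$, $\kappa$ and $1/\epsilon$. In contrast, span methods that treat all workers alike and only average need $\Omega(\min\{\sqrt n,\sqrt\kappa\})$ rounds on this class, already for $d=n+1$.**

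***Index Terms*—Federated Learning, Data Heterogeneity, Communication Complexity, Commutators**

## I. Introduction

This paper studies how many communication rounds a server and $n\ge2$ workers need in order to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^TA_ix+b_i^Tx,\qquad \mu I\preceq A_i\preceq LI, \tag{1}$$

where $\mu>0$. We write $A$ and $b$ for the averages of the $A_i$ and the $b_i$, and we set $\kappa=L/\mu$ and $\gamma=1/L$. A point $x$ is *$\epsilon$-accurate* if $f(x)-f^*\le\epsilon\,(f(x^0)-f^*)$, where $x^0$ is the initial model. Gradients and arithmetic are exact throughout.

Wang, Wang, Chen and Ji [1] asked which notion of data heterogeneity governs the communication cost of Federated Averaging (FedAvg) [2]. They observed that if all $A_i$ are equal, one aggregation of the local minima gives the global minimum, however large the gradient divergence is. The standard quantitative version of "equal Hessians" is the following.

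*Assumption 1 (Hessian Similarity):* $\|A_i-A_j\|\le\delta$ for all $i,j$.

Under Assumption 1, the optimal number of rounds is $\sqrt{1+\delta/\mu}$ up to logarithmic factors [3]–[5]. However, a single feature that is strong at one worker and weak at another makes $\delta$ comparable to $L$. The guarantee is then $\sqrt\kappa$, which is attainable without any local training.

In this work, we measure heterogeneity differently. Let $E_i=I-\gamma A_i$. Run $K'$ gradient steps at worker $j$ followed by $K$ steps at worker $i$, and compare the result with that of the opposite order. The difference is an affine function of the starting model. Its linear part is the commutator $[E_i^K,E_j^{K'}]$, where $[X,Y]=XY-YX$.

*Assumption 2 (Bounded Order Heterogeneity):* $\sum_{i\ne j}\chi_{ij}\le\chi$, where

$$\chi_{ij}:=\sup_{K,K'\ge1}\frac{\big\|[E_i^K,E_j^{K'}]\big\|^2}{\gamma(K+K')}. \tag{2}$$

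We always have $\chi_{ij}\le\delta$ (Proposition 1). If $A_i$ and $A_j$ commute, then $\chi_{ij}=0$ whatever their eigenvalues are. The local minima are unrestricted. Our results are as follows, where $\tilde O$ hides factors polylogarithmic in $\kappa$ and $1/\epsilon$.

- **Upper bound (Theorem 1).** Given $\mu$, $L$ and $\chi$, problem (1) can be solved in $\tilde O(\sqrt{n+\chi/\mu})$ rounds. Workers keep no state and behave exactly as in FedAvg. The server sees only the average of their models.
- **Lower bound (Theorem 2).** For all $n\ge2$, $\kappa\ge2$ and $\chi\ge0$, span methods need $\min\{\sqrt\kappa,\sqrt{n+\chi/\mu}\}$ rounds, up to a factor $O(\log n)$. The instances have dimension exponential in $n$.
- **Sampling (Theorems 3 and 4).** For exactly commuting Hessians, random sampling of workers and local eigendecompositions give polylogarithmic communication, counted in vectors per worker. Span methods that only average over all workers need $\Omega(\min\{\sqrt n,\sqrt\kappa\})$ rounds.

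## II. Related Works

The convergence point of FedAvg on quadratics is analyzed in [1], [6], [7]. The lower bounds in [8] show that small gradient heterogeneity at the optimum does not make local steps useful. Recent sharp analyses of local SGD [9] and SCAFFOLD [10] therefore use Hessian similarity, and statistical preconditioning [11] uses a multiplicative version of it. All of these similarity conditions require the Hessians to be close. We are not aware of a published round-complexity bound for federated optimization in terms of commutators.

The closest classical results concern alternating direction methods. For two commuting matrices, they converge in a number of iterations logarithmic in $\kappa$ [12], [13]. Widlund [14] treats certain noncommuting elliptic difference operators. These methods visit the operators one after another, so a sweep over $n$ workers would cost $n$ rounds.

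Our proofs use several known ideas.

- Squaring a sum of operators and bounding the cross terms is a standard way to prove spectral gaps [15].
- Algorithm 1 is a multigrid V-cycle, and Lemma 3 is the usual argument for non-inherited forms [16], with the smoother of [17]. Its levels resemble the repeated-squaring chain of [18].
- The lower bound uses the model and the support argument of [3]. Its $\sqrt n$ term parallels the approximate degree of OR [19].
- The sampling algorithm combines the exponential-minimum estimator [20] with probabilistic polynomials for OR [21], [22].

## III. Motivation: Equal Hessians Are More Than Is Needed

Suppose that the $A_i$ are diagonal in a basis known to everyone. Each worker can send $b_i$ and the diagonal of $A_i$, so one aggregation is again sufficient, even though $\delta$ may equal $L-\mu$.

Now suppose that the common eigenbasis is unknown. A worker whose Hessian has repeated eigenvalues cannot deduce it, and transmitting it takes $d$ vectors. Commutativity is still useful, because

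$$e^{-tA}=e^{-tA_1/n}\cdots e^{-tA_n/n}\qquad\text{for every }t>0. \tag{3}$$

One pass through the workers thus reproduces the linear part of centralized training of any duration.

This observation has two weaknesses. The pass takes $n$ rounds, and (3) fails once the Hessians do not commute. The next section determines the price of noncommutativity and the true dependence on $n$.

## IV. Theoretical Results

### A. Convergence Analysis under Order Heterogeneity

*1) Preliminaries:* Let $\Phi_K(x)$ be the average of the local models after each worker runs $K$ gradient steps from $x$ with learning rate $\gamma$. As in [1], its linear part is $D_K=\frac1n\sum_iE_i^K$. After storing $\Phi_K(0)$, the server obtains any product $D_Kv=\Phi_K(v)-\Phi_K(0)$ from one FedAvg round. In particular, $Av=L(v-D_1v)$ costs one round.

Define

$$\ell=1+\lceil\log_2\kappa\rceil,\qquad \sigma=\mu+\frac{\ell^3\chi}{n},\qquad q=\frac1{1+\gamma\sigma},\qquad M_K=I-q^KD_K. \tag{4}$$

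Direct computation and Bernoulli's inequality give

$$M_1=\frac{A+\sigma I}{L+\sigma},\qquad \frac{\gamma\sigma K}{1+\gamma\sigma K}\,I\preceq M_K\preceq I. \tag{5}$$

So $M_K$ is easy to invert for large $K$, while $M_1$ is the matrix we want to invert. Algorithm 1 passes between them through $K=1,2,4,\dots$, using the global learning rates

$$\eta_k=\sin^{-2}\!\Big(\frac{k\pi}{2m+1}\Big),\qquad k=1,\dots,m,\qquad m=\lceil\pi\sqrt n\rceil. \tag{6}$$

---

**Algorithm 1:** Multilevel FedAvg

**Input:** $x^0$, $\mu$, $L$, $\chi$.

The server runs conjugate gradients on $Ax=-b$ from $x^0$, with preconditioner $r\mapsto\mathrm{Cycle}(r,1)$.

**Procedure** $\mathrm{Cycle}(r,K)$, in which each product with $M_K$ is one round:

1. If $\gamma\sigma K\ge1$, return $2r$. Otherwise set $y\leftarrow0$.
2. For $k=1,\dots,m$, set $y\leftarrow y+\eta_k(r-M_Ky)$.
3. Set $y\leftarrow y+2\,\mathrm{Cycle}(r-M_Ky,\,2K)$.
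4. Repeat step 2 and return $y$.

---

We use the standard bound for preconditioned conjugate gradients [23]. If $C\succ0$ and the ratio of the extreme eigenvalues of $CA$ is at most $\kappa'$, then $O(\sqrt{\kappa'}\log(2/\epsilon))$ iterations give an $\epsilon$-accurate point. Each iteration applies $A$ and $C$ once.

*2) Convergence Analysis:* The first lemma says that nearly commuting positive operators cannot cancel each other when they are added.

*Lemma 1 (No Cancellation):* Let $X_1,\dots,X_n$ be symmetric matrices, and let $\omega=\big(\sum_{i\ne j}\|[X_i,X_j]\|^2\big)^{1/2}$. Then

$$\sum_iX_i^4\preceq\Big(\sum_iX_i^2+\frac\omega2I\Big)^2. \tag{7}$$

*Proof:* For symmetric $X,Y$ and $Z=[X,Y]$, substituting $XY=YX+Z$ twice gives

$$X^2Y^2=XY^2X+XYZ+XZY.$$

Hence, for a unit vector $v$,

$$v^TX^2Y^2v=\|YXv\|^2+\langle YXv,Zv\rangle+\langle Xv,ZYv\rangle\ge-\tfrac14\|Z\|^2-\|Z\|\,\|Xv\|\,\|Yv\|.$$

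Let $\Sigma=\sum_iX_i^2$, so that $\sum_i\|X_iv\|^2=v^T\Sigma v$. Summing over ordered pairs and applying Cauchy–Schwarz yields

$$v^T\Big(\Sigma^2-\sum_iX_i^4\Big)v=\sum_{i\ne j}v^TX_i^2X_j^2v\ge-\frac{\omega^2}4-\omega\,v^T\Sigma v.$$

This is (7). ∎

*Lemma 2 (Doubling the Local Iterations):* Under Assumption 2, if $\gamma\sigma K<1$, then

$$M_K^{-1}\preceq2M_{2K}^{-1}\preceq\Big(1+\frac1\ell\Big)M_K^{-1}+2nI. \tag{8}$$

*Proof:* Let $N_i=I-q^KE_i^K$, so that $0\prec N_i\preceq I$. Write $M=M_K=\frac1n\sum_iN_i$ and $S=\frac1n\sum_iN_i^2$.

We first bound $S$. The binomial series is $\sqrt{1-z}=1-\sum_{k\ge1}c_kz^k$, where

$$c_k=\frac1{2k}\binom{2k-2}{k-1}4^{1-k}\le\frac1{2k^{3/2}},\qquad\sum_kc_k=1.$$

Expand $X_i=N_i^{1/2}$ in this series. By (2) and $\sqrt{k+l}\le\sqrt k+\sqrt l$,

$$\|[X_i,X_j]\|\le\sum_{k,l\ge1}c_kc_l\,q^{k+l}\sqrt{\chi_{ij}\gamma K(k+l)}\le\sqrt{\chi_{ij}\gamma K}\sum_{k\ge1}\frac{q^k}k.$$

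The last sum equals $\log(1+L/\sigma)\le\ell$. Therefore $\omega^2\le\ell^2\chi\gamma K\le n\gamma\sigma K/\ell$. By (5) we have $M\succeq\frac12\gamma\sigma K\,I$, so Lemma 1 gives

$$S\preceq\frac1n\Big(nM+\frac\omega2I\Big)^2\preceq2nM^2+\frac{\omega^2}{2n}I\preceq2nM^2+\frac1\ell M. \tag{9}$$

Next we compare the two levels. We have

$$\tfrac12M_{2K}=\frac1n\sum_i\Big(N_i-\tfrac12N_i^2\Big)\preceq M,$$

which is the left inequality in (8). Since $z-z^2/2\ge z/(1+z)$ on $[0,1]$, we also have $\frac12M_{2K}\succeq\frac1n\sum_i(N_i^{-1}+I)^{-1}$. For all vectors $u,w$, completing the square gives

$$u^T(N_i^{-1}+I)^{-1}u\ge2u^TN_iw-w^T(N_i+N_i^2)w.$$

Average over $i$ and take $w=(M+S)^{-1}Mu$. This shows $\frac12M_{2K}\succeq M(M+S)^{-1}M$, and hence

$$2M_{2K}^{-1}\preceq M^{-1}+M^{-1}SM^{-1}.$$

Substituting (9) completes the proof. ∎

*Lemma 3 (After One Cycle):* Under Assumption 2, $\mathrm{Cycle}(r,1)=C_1r$ for a symmetric matrix $C_1$ with $M_1^{-1}\preceq C_1\preceq6M_1^{-1}$. One call takes at most $(2m+1)\ell$ rounds.

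*Proof:* Let $\nu=2m+1$ and $p(h)=\prod_{k=1}^m(1-\eta_kh)$. Comparing roots shows that $p(\sin^2\theta)=\sin(\nu\theta)/(\nu\sin\theta)$. We claim that

$$p(h)^2(1+4nh)\le1\qquad\text{for }h\in[0,1]. \tag{10}$$

Note that $4n\le\nu^2/\pi^2\le\eta_1\le\nu^2/4$. If $h\le1/\eta_1$, all factors of $p$ lie in $[0,1]$, so $p(h)^2\le1-\eta_1h\le1/(1+4nh)$. Otherwise $p(h)^2\le1/(\nu^2h)$, and the left side of (10) is at most $1/4+1/\pi^2$.

Let $2^J$ be the value of $K$ at which the recursion stops. Since $\sigma\ge\mu$, we have $J<\ell$, which gives the round count. Let $C_K$ be the matrix of $\mathrm{Cycle}(\cdot,K)$. We prove by downward induction on $j$ that, for $K=2^j$,

$$M_K^{-1}\preceq C_K\preceq\alpha_jM_K^{-1},\qquad\alpha_j=2(1+1/\ell)^{J-j}. \tag{11}$$

For $j=J$ we have $C_K=2I$ and $\frac12I\preceq M_K\preceq I$, so (11) holds.

For $j<J$, write $M=M_K$. Steps 2 and 4 multiply the error $M^{-1}r-y$ by $p(M)$, and step 3 multiplies it by $I-2C_{2K}M$. Thus

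$$C_K=M^{-1}+p(M)\big(2C_{2K}-M^{-1}\big)p(M).$$

By the induction hypothesis and Lemma 2,

$$0\preceq2C_{2K}-M^{-1}\preceq(\alpha_j-1)M^{-1}+2n\alpha_jI\preceq(\alpha_j-1)(M^{-1}+4nI),$$

where the last step uses $\alpha_j\ge2$. Now (10) gives (11). Finally, $\alpha_0\le2e<6$. ∎

*Theorem 1:* For problem (1) under Assumption 2 and any $\epsilon\in(0,1)$, Algorithm 1 finds an $\epsilon$-accurate point in

$$O\Big(\ell\,\sqrt{n+\ell^3\chi/\mu}\;\log\frac2\epsilon\Big) \tag{12}$$

rounds. In each round, every worker receives one vector, runs at most $\kappa$ gradient steps on $f_i$, and returns one vector.

*Proof:* By Lemma 3 and (5), the ratio of the extreme eigenvalues of $C_1A$ is at most

$$6(1+\sigma/\mu)=12+\frac{6\ell^3\chi}{n\mu}.$$

Each conjugate gradient iteration takes $O(\ell\sqrt n)$ rounds. Computing $\nabla f(x^0)$ and the vectors $\Phi_K(0)$ takes $O(\ell)$ further rounds. Multiplying the number of iterations by their cost gives (12). Every $K>1$ used by a worker satisfies $K<L/\sigma\le\kappa$. ∎

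*Remark 1 (Comparison with Hessian Similarity):* One may always take $\chi=n^2\delta$. For a bounded number of workers, (12) therefore recovers the optimal rate under Assumption 1 up to logarithms. It can be exponentially smaller, as Section V shows.

For large $n$, the same algorithm recovers that rate with $m=4$ and $\sigma=\mu+2\ell\delta$. Indeed, Assumption 1 gives $\|N_i-M\|\le\min\{1,\gamma K\delta\}$. Hence $S\preceq M^2+\gamma K\delta I\preceq M^2+M/\ell$, which implies (9) with $n$ replaced by $1$.

*Corollary 1 (Self-Concordant Objectives):* Let the $f_i$ be twice differentiable with $\mu I\preceq\nabla^2f_i\preceq LI$, and let $f$ be standard self-concordant. Suppose that the matrices $\nabla^2f_i(x)$ satisfy Assumption 2 at every $x$. Then, using local Hessian-vector products, one can reach $f(x)-f^*\le\epsilon$ in $\tilde O\big((1+f(x^0)-f^*)\sqrt{n+\chi/\mu}\big)$ rounds.

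*Proof:* By [4], the damped Newton method needs $O(f(x^0)-f^*+\log(2/\epsilon))$ steps if each direction $v$ satisfies

$$\|\nabla^2f(x)v-\nabla f(x)\|\le\frac{\|\nabla f(x)\|}{20\sqrt\kappa}.$$

Each Newton system is an instance of (1). Theorem 1, started at $0$ with accuracy $1/(400\kappa^2)$, provides such a $v$. ∎

### B. A Matching Lower Bound

*1) Preliminaries:* We use the span model of [3], specialized to quadratics. Let $x^0=0$ and

$$W_0=\mathrm{span}\{b_1,\dots,b_n\},\qquad W_{r+1}=\mathrm{span}\{A_i^kw:\ i\in[n],\ k\ge0,\ w\in W_r\}.$$

A *span method* is one whose output after $R$ rounds lies in $W_R$. This allows unlimited local computation, local state, randomization and any number of vectors per round. Both algorithms in this paper are span methods.

The hard instances come from the Gibbs sampler of a spin system, in which worker $i$ resamples spin $i$. For an integer $T\ge1$, let

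$$\mathcal Z=\Big\{z\in\{0,\dots,T\}^n:\ \max_iz_i-\min_iz_i\le1\Big\}.$$

This is a chain of $T$ hypercubes joined at their corners. The *level* of $z$ is $s=\sum_iz_i$. Level $s$ is a single orbit under permutations of the coordinates. It has $\binom nk$ points, where $k=s\bmod n$. A *line* in direction $i$ is obtained by fixing all other coordinates, and it consists of at most three consecutive points.

Put $s_0=\lfloor n/2\rfloor$. We use two choices of $T$ and of weights $\tau$ on $\mathcal Z$.

- **Instance I:** $T=1$ and $\tau(z)=1/\binom n{s_0}$.
- **Instance II:** $T=\lceil\sqrt\kappa\rceil+1$ and $\tau(z)=1/\binom nk$.

In both, every level has total weight at most $1$. Models are functions $x:\mathcal Z\to\mathbb R$ with inner product $\sum_z\tau(z)x(z)y(z)$. Rescaling the coordinates identifies this space with Euclidean $\mathbb R^{|\mathcal Z|}$.

Let $Q_i$ replace $x$ by its $\tau$-weighted mean on each line in direction $i$. It is an orthogonal projection. Let $P_i=I-Q_i$ and $\bar P=\frac1n\sum_iP_i$. For a parameter $\Lambda\in[\mu,L-\mu]$, set

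$$A_i=\mu I+\Lambda P_i,\qquad b_i=b, \tag{13}$$

where $b$ is the multiple of the indicator of level $s_0$ for which $-\langle b,x\rangle$ is the mean of $x$ on that level.

*2) Analysis of the Instances:*

*Lemma 4 (Small Commutators):* Instance I has commuting Hessians. Instance II has $\|[P_i,P_j]\|\le4/(n+1)$ and satisfies Assumption 2 with $\chi=16\Lambda$.

*Proof:* In Instance I the weights are uniform on a product set, so the $Q_i$ commute.

Consider Instance II. For $n=2$ the commutator bound holds for any two orthogonal projections, so let $n\ge3$. Both $Q_i$ and $Q_j$ act separately on each block obtained by fixing the other $n-2$ coordinates. Fix a block, normalize its weights to a probability, and let $Q$ be the projection onto constants.

The pair $(z_i,z_j)$ is exchangeable, so the transition matrix $\Pr(z_j=\cdot\mid z_i=\cdot)$ is reversible. The norm $\|Q_iQ_j-Q\|$ is the largest modulus of its eigenvalues on mean-zero functions. There are two kinds of blocks.

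*Case 1: the block is $\{a,a+1\}^2$.* Suppose that $u-1$ of the fixed coordinates equal $a+1$, and let $v=n-u$. The offsets $(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$ have weights proportional to

$$v(v+1),\qquad uv,\qquad uv,\qquad u(u+1).$$

The transition matrix has diagonal entries $\frac{v+1}{n+1}$ and $\frac{u+1}{n+1}$, so its second eigenvalue is $\frac1{n+1}$.

*Case 2: all fixed coordinates equal $a$, with $0<a<T$.* The offsets lie in $\{-1,0,1\}^2$, and their weights are proportional to the entries of

$$\begin{pmatrix}2&n-1&0\\ n-1&n(n-1)&n-1\\ 0&n-1&2\end{pmatrix}.$$

After the rows are normalized, $(1,0,-1)$ is an eigenvector with eigenvalue $\frac2{n+1}$. The trace shows that the remaining nontrivial eigenvalue is $\frac2{(n+1)(n+2)}$.

Thus $\|Q_iQ_j-Q\|\le\frac2{n+1}$ on every block. Subtracting the adjoint gives $\|[P_i,P_j]\|=\|[Q_i,Q_j]\|\le\frac4{n+1}$.

Finally, $E_i^K=(1-\gamma\mu)^KI-\beta_KP_i$ with $0\le\beta_K\le\min\{1,\gamma\Lambda K\}$. Hence $\chi_{ij}\le\Lambda\|[P_i,P_j]\|^2$, and the sum over ordered pairs is at most $16\Lambda$. ∎

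Call $x$ a *level function* if it takes a single value $x_s$ on each level $s$.

*Lemma 5 (Reduction to a Path):* Every level function satisfies $\langle x,\bar Px\rangle\ge\sum_sg_s(x_{s+1}-x_s)^2$, where

$$g_s=\frac{(n-s)\binom ns}{2n\binom n{s_0}}\ \text{ in Instance I},\qquad g_s=\frac{\min\{k+1,n-k\}}{3n}\ \text{ in Instance II}.$$

Moreover, if $s_0+2R+1\le nT$ and $W_R$ contains a $\frac12$-accurate point, then

$$\Gamma:=\sum_{s=s_0}^{s_0+2R}\frac1{g_s}\ge\frac1{48}\sqrt{\frac\Lambda\mu}. \tag{14}$$

*Proof:* The quantity $\langle x,P_ix\rangle$ is the sum, over lines $F$ in direction $i$ and pairs $\{z,z'\}\subset F$, of

$$\frac{\tau(z)\tau(z')}{\tau(F)}\big(x(z)-x(z')\big)^2.$$

Counting all directions, $(n-k)\binom nk=(k+1)\binom n{k+1}$ such pairs join level $s$ to level $s+1$. In Instance I each has coefficient $\tau(z)/2$. In Instance II each contains a heaviest point of its line, so its coefficient is at least $\frac13\min\{\tau(z),\tau(z')\}$. Summing and dividing by $n$ proves the first claim.

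To bound $f^*$, let $w=\lceil\sqrt{\Lambda/\mu}\rceil$ and $x_s=\max\{0,1-|s-s_0|/w\}$. Then $\|x\|^2\le2w$. Also, $|P_ix|\le2/w$ pointwise, and $P_ix$ is supported on at most $2w+3\le5w$ levels. Hence

$$\langle x,Ax\rangle\le2\mu w+\frac{20\Lambda}w\le24\sqrt{\mu\Lambda}.$$

Minimizing $f$ over multiples of $x$ gives $f^*\le-1/(48\sqrt{\mu\Lambda})$.

Now take $x\in W_R$. Every polynomial in $A_i$ is a combination of $I$ and $Q_i$, so a round raises the highest level of the support by at most two. Thus $x$ vanishes on level $s_0+2R+1$.

Average $x$ over all permutations of the coordinates. This does not increase $f$, which is convex and permutation invariant. It produces a level function that still vanishes on that level. Cauchy–Schwarz gives $x_{s_0}^2\le\Gamma\langle x,\bar Px\rangle$, so

$$f(x)\ge\frac{\Lambda}{2\Gamma}x_{s_0}^2-x_{s_0}\ge-\frac\Gamma{2\Lambda}.$$

Since $f(0)=0$, a $\frac12$-accurate point has $f(x)\le f^*/2$. This gives (14). ∎

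*Theorem 2:* There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $L\ge2\mu$ and $\chi\ge0$, there is an instance of (1) that satisfies Assumption 2, has $d\le(\sqrt\kappa+2)2^n$, and on which every span method with a $\frac12$-accurate output after $R$ rounds obeys

$$2R+1\ge\frac{c}{1+\log n}\min\Big\{\sqrt\kappa,\ \sqrt{n+\chi/\mu}\Big\}. \tag{15}$$

If $\chi\le16n\mu$, the instance has commuting Hessians and the factor $1+\log n$ can be omitted.

*Proof:* Put $r=2R+1$.

Suppose first that $\chi\le16n\mu$, and use Instance I with $\Lambda=L-\mu\ge L/2$. If $r>\sqrt n/2$, there is nothing to prove. Otherwise $n\ge4$ and $s_0+r\le n$. For $s=s_0+j$ with $0\le j<r$, we have $(n-s)/n\ge1/4$ and

$$\frac{\binom ns}{\binom n{s_0}}\ge\prod_{l=0}^{j-1}\Big(1-\frac{2(2l+1)}n\Big)\ge1-\frac{2j^2}n\ge\frac12.$$

Thus $g_s\ge1/16$ and $\Gamma\le16r$. By (14), $r\ge\sqrt{\kappa/2}/768$.

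Suppose now that $\chi>16n\mu$, and use Instance II with $\Lambda=\min\{L-\mu,\chi/16\}$. Assumption 2 holds by Lemma 4. We may assume $R\le\sqrt\kappa$, so that $s_0+r\le nT$.

If $r\le n/4$, each term of $\Gamma$ is at most $12$. If $r>n/4$, we use that any $n$ consecutive terms sum to at most $6n(1+\log n)$, and that $\lceil r/n\rceil\le5r/n$. In both cases $\Gamma\le30r(1+\log n)$. Since $n+\chi/\mu\le2\chi/\mu$, inequality (14) gives (15). ∎

*Remark 2 (The Round Complexity):* Conjugate gradients without a preconditioner takes $O(\sqrt\kappa\log(2/\epsilon))$ rounds. Together with Theorems 1 and 2, this determines the dimension-free complexity of span methods up to logarithmic factors, simultaneously in $n$, $\kappa$ and $\chi/\mu$.

*Remark 3 (New Insight into Data Heterogeneity):* Instance II explains why $\chi$ is a sum over pairs rather than an average. With $\Lambda=L-\mu$, every pair of Hessians has a commutator of norm only $O(L^2/n)$. Nevertheless, up to a factor $O(\log n)$, the instance is as hard as the worst instance of (1). Weak order effects between many pairs add up.

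### C. Understanding the Role of Worker Sampling

When $\chi=0$, the bound above is $\sqrt n$, and Instance I has dimension $2^n$. We now show that in moderate dimension, the product in (3) can be estimated much faster by sampling workers.

*Lemma 6 (Multiplying Commuting Projections):* Let $\Pi_1,\dots,\Pi_n$ be commuting orthogonal projections on $\mathbb R^d$. For each $u=1,\dots,\lceil\log_2n\rceil+1$, draw $G$ independent subsets of $[n]$, including each worker independently with probability $2^{-u}$. Let $\mathcal S$ be the list of all these subsets. With probability at least $1-de^{-G/6}$,

$$\prod_{S\in\mathcal S}\Big(I-\sum_{i\in S}\Pi_i\Big)=\prod_{i=1}^n(I-\Pi_i). \tag{16}$$

*Proof:* We apply the argument of [21], [22] in a common eigenbasis. Fix a basis vector, and let $k$ be the number of projections that keep it. If $k=0$, both sides act on it as the identity.

If $k\ge1$, the right side annihilates it. So does the left side, provided that some $S$ contains exactly one of these $k$ workers. For $u=\lceil\log_2k\rceil+1$ we have $k2^{-u}\in(\frac14,\frac12]$. Each subset drawn with this $u$ succeeds with probability at least $k2^{-u}(1-k2^{-u})\ge\frac3{16}>\frac16$. A union bound over the basis completes the proof. ∎

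*Theorem 3:* Suppose that the Hessians in (1) commute, and let $\epsilon,\rho\in(0,\frac12]$. There is a randomized algorithm that, with probability at least $1-\rho$, finds an $\epsilon$-accurate point in

$$O\Big(\log n\cdot\log\frac{d\ell}\rho\cdot\log\frac1\epsilon\Big) \tag{17}$$

rounds. In each round, a worker exchanges $O(\ell\log(d/\rho))$ vectors with the server. Workers use spectral projections of their own Hessians, and no party needs to know a common eigenbasis.

*Proof:* Let $H=\lceil60\log(4d/\rho)\rceil$, and let $t_j=2^j/L$ for $0\le j<\ell$. Worker $i$ draws independent standard exponential variables $\xi_{i1},\dots,\xi_{iH}$. Let $\Pi_i^{hj}$ be the projection onto the eigenspaces of $A_i$ with eigenvalue at least $n\xi_{ih}/t_j$. Define

$$C=\frac1H\sum_{h=1}^H\sum_{j=0}^{\ell-1}t_j\prod_{i=1}^n\big(I-\Pi_i^{hj}\big).$$

This matrix is symmetric, because all the projections commute.

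We first show that $C$ is a good preconditioner. Fix a common eigenvector on which the $A_i$ have eigenvalues $a_i$, with mean $a$. The variables $Z_h=\min_i(na\,\xi_{ih}/a_i)$ are independent standard exponentials. The corresponding eigenvalue of $CA$ is

$$\frac1H\sum_hY_h,\qquad Y_h=\sum_jt_ja\,\mathbf 1\{t_ja<Z_h\}.$$

The numbers $t_ja$ double with $j$, and one of them lies in $[1,2)$. Hence $\mathbf 1\{Z_h\ge2\}\le Y_h\le2Z_h$. Chernoff bounds give

$$\Pr\Big[\frac1H\sum_h\mathbf 1\{Z_h\ge2\}<\frac{e^{-2}}2\Big]\le e^{-H/60},\qquad\Pr\Big[\frac1H\sum_hZ_h>2\Big]\le(2/e)^H\le e^{-H/60}.$$

By a union bound, all eigenvalues of $CA$ lie in $[\frac1{15},4]$ with probability at least $1-\rho/2$.

To apply $C$, draw the subsets of Lemma 6 once, with $G=\lceil6\log(2dH\ell/\rho)\rceil$. With probability at least $1-\rho/2$, identity (16) holds for all $H\ell$ products in $C$.

Each factor on the left of (16) takes one round: the server sends $v$ to the workers in $S$ and subtracts the sum of their replies $\Pi_i^{hj}v$. The $H\ell$ products are evaluated in parallel, so applying $C$ takes $O(G\log n)$ rounds. Preconditioned conjugate gradients then needs $O(\log(1/\epsilon))$ iterations. ∎

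Averaging over all workers cannot achieve this. Call a span method an *averaging method* if it satisfies two conditions.

1. All workers use the same coefficients when they apply polynomials in their own Hessians and combine their own earlier vectors with broadcast vectors.
2. The server's vectors, including the output, are linear combinations of uniform averages over all $n$ workers.

This class contains Algorithm 1. It also contains full-participation FedAvg and SCAFFOLD, with any learning rates and any server momentum.

*Theorem 4:* For all $n\ge2$ and $\kappa\ge2$, there is an instance of (1) with commuting Hessians and $d=n+1$ on which every averaging method with a $\frac12$-accurate output after $R$ rounds obeys $2R+1\ge c\min\{\sqrt n,\sqrt\kappa\}$.

*Proof:* Take Instance I with $\Lambda=L-\mu$. Its level functions form a $\bar P$-invariant subspace of dimension $n+1$ that contains $b$, and hence contains the minimizer. The elementary symmetric polynomials in the variables $(-1)^{z_i}$ are an orthogonal eigenbasis of this subspace, with eigenvalues $k/n$ for $k=0,\dots,n$.

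In the corresponding orthonormal basis, define

$$P_i'=\mathrm{diag}\big(\mathbf 1\{i\le k\}\big)_{k=0}^n,\qquad A_i'=\mu I+\Lambda P_i',\qquad b_i'=b.$$

These Hessians commute, and $\frac1n\sum_iP_i'=\bar P$. The new global objective is therefore the restriction of the old one.

Let $\mathcal K_r=\mathrm{span}\{b,\bar Pb,\dots,\bar P^rb\}$. We claim that after $r$ rounds the server's vectors lie in $\mathcal K_r$. We also claim that each vector formed by worker $i$ before the next aggregation equals $u+P_i'v$, with $u,v\in\mathcal K_r$ independent of $i$.

Both claims follow by induction. Local operations preserve this form because $P_i'$ is a projection, and the average of these vectors is $u+\bar Pv\in\mathcal K_{r+1}$.

The output thus lies in $\mathcal K_R$, which is contained in the space $W_R$ of Instance I. Theorem 2 with $\chi=0$ gives the bound. ∎

*Remark 4 (Advantage of Sampling):* Take $\kappa=n$ and $d=n+1$. For constant $\epsilon$ and $\rho$, averaging methods need $\Omega(\sqrt n)$ rounds, while Theorem 3 needs $O(\log^2n)$. Sampling helps because, for each eigendirection, some sampled subset contains exactly one of the workers that act on it. The sum of the replies then removes that direction exactly, although the server does not know how many workers share it. The argument relies on exact commutation, and we make no such claim for $\chi>0$.

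## V. Examples

This section illustrates Theorem 1 on explicit families. We report no numerical experiments.

*Proposition 1:* We have

$$\chi_{ij}\le\min\big\{\|A_i-A_j\|,\ \|[A_i,A_j]\|^{1/2}\big\}.$$

Moreover, if $0\preceq B_i,B_j\preceq LI$ commute and $\|A_k^{1/2}-B_k^{1/2}\|\le h$ for $k\in\{i,j\}$, then $\chi_{ij}\le16h^2$.

*Proof:* If $0\preceq X\preceq I$, then $\|[X,Y]\|=\|[X-\frac12I,Y]\|\le\|Y\|$. Let $\theta=\|[E_i^K,E_j^{K'}]\|$, so that $\theta\le1$. The first bound follows from

$$\theta^2\le\theta\le\|E_j^{K'}-E_i^{K'}\|\le\gamma K'\|A_i-A_j\|.$$

The product rule gives $\theta\le\gamma^2KK'\|[A_i,A_j]\|$, and $\theta^2\le\theta^{1/2}$ then gives the second bound.

For the last claim, let $F_k=I-\gamma B_k$. Since $F_i$ and $F_j$ commute,

$$\theta\le\|E_i^K-F_i^K\|+\|E_j^{K'}-F_j^{K'}\|.$$

With $X=A_i^{1/2}$ and $Y=B_i^{1/2}$,

$$F_i^K-E_i^K=\gamma\sum_{l=0}^{K-1}E_i^l\big(X(X-Y)+(X-Y)Y\big)F_i^{K-1-l}.$$

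Both $\|E_i^lX\|$ and $\|YF_i^l\|$ are at most $(\gamma(2l+1))^{-1/2}$, and $\sum_{l<K}(2l+1)^{-1/2}\le\sqrt{2K}$. Hence $\|E_i^K-F_i^K\|\le2h\sqrt{2\gamma K}$. The same bound holds for worker $j$ with $K'$, so $\theta\le4h\sqrt{\gamma(K+K')}$. ∎

*Example 1 (Arbitrary Eigenvalues, Slightly Rotated Eigenvectors):* Let $n=2$. Let $B_1,B_2$ be commuting matrices with arbitrary eigenvalues in $[\mu,L]$. Set $A_i=U_iB_iU_i^T$, where $U_i$ is orthogonal and $\|U_i-I\|\le\kappa^{-1/2}$. Proposition 1 applies with $h=2\sqrt\mu$, so we may take $\chi=128\mu$. Theorem 1 then gives $O(\ell^{5/2}\log(2/\epsilon))$ rounds.

Suppose that $B_1$ and $B_2$ contain the unrotated blocks $\mathrm{diag}(L,\mu)$ and $\mathrm{diag}(\mu,L)$. Then $\delta\ge L-\mu$, and each $A_i^{-1}A$ has eigenvalue ratio at least $\kappa$. The guarantees based on additive or multiplicative similarity [4], [5], [11] are then of order $\sqrt\kappa$.

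Suppose that they also share a block $\mathrm{diag}(L,\mu)$, rotated by the angles $\pm\kappa^{-1/2}$. Then the matrix weights $A^{-1}A_i$ of [1] have norm $\Omega(\sqrt\kappa)$. The global minimum can be that many times farther from the local minima than they are from each other. Few aggregations can therefore suffice even when averaging the local minima fails badly.

*Example 2 (Worker-Specific Feature Scales):* Suppose that the workers' population covariances $B_i\preceq LI$ share an unknown eigenbasis but have unrelated eigenvalues. Suppose also that the empirical Hessians satisfy $(1-\alpha)B_i\preceq A_i\preceq(1+\alpha)B_i$ for some $\alpha\le1$. Operator monotonicity of the square root allows $h=\alpha\sqrt L$. Theorem 1 gives $\tilde O(\sqrt n+n\alpha\sqrt\kappa)$ rounds. The polynomial dependence on $\kappa$ enters only through the sampling error $\alpha$, however different the populations are.

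## VI. Conclusion

We have measured data heterogeneity by the failure of local training maps to commute. For quadratic objectives, this measure determines the dimension-free round complexity of span methods up to logarithmic factors. The upper bound is attained with unmodified FedAvg workers, and it extends to self-concordant objectives through Newton's method. For exactly commuting Hessians, sampling workers reduces the communication to a polylogarithmic number of vectors per worker, which no averaging method can do.

Open questions include the exact logarithmic factors, the amount of noncommutativity that the sampling speedup tolerates, and the effect of stochastic gradients.
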